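# Characterizing Asymptotically EVOI-Sufficient Sets of Noisy Queries over Finite Model Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that queries its user is usually confined to a query set $Q$ that is simpler than the set $Q'$ it would like to use. How deep must query trees over $Q$ be to match the Expected Value of Information (EVOI) of depth-$n$ trees over $Q'$, for every prior and every finite decision problem? We answer this for finite model spaces and finite query sets with positive response probabilities, assuming that responses are independent given the model and that $Q$ distinguishes all models. The required depth is $(R+o(1))n$. Here $R$ is the worst ratio, over multivariate Rényi divergences, between the best query in $Q'$ and the best query in $Q$. This extends large-sample Blackwell comparison from one repeated experiment to adaptively chosen experiments.

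The rate is approached online. For each $\varepsilon>0$, an emulator answers queries from $Q'$ one at a time with exactly the user's response distribution. By its $n$th answer it has asked at most $(R+\varepsilon)n+C\log|\Omega|$ queries from $Q$, where $\Omega$ is the model space and $C$ depends only on $\varepsilon$ and on noise and separation parameters. The same rate therefore holds when querying is interleaved with acting. We also identify the smallest asymptotically sufficient subsets of a query set, and compute the rates of pairwise decision queries and bound queries under symmetric noise.

## 1 Introduction

An agent acting for a user can reduce its uncertainty by asking queries before it decides. Its designer must choose which kinds of queries it may ask. A travel assistant, for instance, might be limited to comparing two itineraries, although a question about whole families of itineraries could be more informative. The designer needs to know what such a restriction costs.

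Cohn, Singh, and Durfee (2014) formalized this question by calling a query set *EVOI-sufficient* if restricting to it never lowers the attainable EVOI. They showed that asking for the best of $k$ decisions is sufficient for a single $k$-response query. They also showed that it is insufficient for query trees, where queries about sets of decisions suffice but may be hard for people to answer. These results concern particular families of noiseless queries. They do not give a test for an arbitrary query set, or say how many extra queries compensate for an insufficient one. The authors also leave open the case in which queries and actions are interleaved.

In this paper we answer these questions asymptotically in the depth. We assume a finite model space, finite query sets, and conditionally independent responses whose probabilities are all positive. We assign to each query set $Q$ a function $I_Q$, its *profile*, which is defined by single queries. If $Q$ distinguishes all models, we show that replacing a query set $Q'$ by $Q$, in all decision problems, costs a factor of exactly
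$$R=\sup_\alpha \frac{I_{Q'}(\alpha)}{I_Q(\alpha)}$$
in depth. Thus the nonmyopic comparison of query sets reduces to one explicit family of myopic comparisons.

The upper bound holds in a strong form. After a start-up phase, an agent restricted to $Q$ can reproduce *exactly* the behavior of a user answering queries from $Q'$, at any rate above $R$. It needs no knowledge of the prior, the decision problem, the horizon, or future queries. Exactness matters because a decision problem can put arbitrarily large stakes on rare events. Our bounds count queries; we make no claim about computational efficiency.

## 2 Related Work

We compare our results with earlier work along four dimensions.

**Source of the query set.** Viappiani and Boutilier (2010) and Cohn et al. (2014) study queries built from the decisions in the problem at hand. We fix the query sets and let the decision problem vary, as Blackwell (1951) did for statistical experiments. This suits a query interface that must serve many tasks.

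**Comparison in large samples.** For two models, Mu et al. (2021) showed that Rényi divergences determine the rate at which copies of one experiment can replace copies of another. Farooq et al. (2024) obtained the corresponding dominance criterion for finitely many models, using preordered semirings. Verhagen et al. (2024) allow certain unequal supports, and Haapasalo (2026) allows continuous outcomes. Li and Liu (2026) compare experiments under adaptive stopping and expected sample budgets.

In these results each side repeats a single experiment. Our divergences are those of Mu et al. and Farooq et al., and for singleton query sets the value of $R$ follows from their work. What is new here is adaptive choice on both sides, together with online emulation. Section 7.3 shows that replacing a query set by a fixed list of its queries can lose an unbounded factor.

**Adaptive choice of experiments.** Active hypothesis testing (Chernoff, 1959; Hayashi, 2009; Nitinawarat et al., 2013) allows adaptive choice, and studies error exponents for identifying the model. We require domination in every decision problem.

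**Techniques.** We use a submartingale coupling (Strassen, 1965), the sequence form of a strategy (von Stengel, 1996), and a potential in the style of exponential weights (Littlestone and Warmuth, 1994). We also invert a nearly diagonal confusion matrix, as Farooq et al. (2024, Lemma 12) do. The proofs do not rely on any large-sample comparison theorem.

## 3 Problem Formulation

Here we define the decision problems, the queries, and the profile of a query set. Logarithms are natural.

### 3.1 Decision Problems

The model space $\Omega$ is finite, with $|\Omega|\ge2$. A finite decision problem has a finite set $U$ of decisions and a value $V^u_\omega$ for each $u\in U$ and $\omega\in\Omega$. The agent's uncertainty is a prior $\psi$ on $\Omega$.

### 3.2 Querying

A query $q$ has finitely many responses, and response $y$ has probability $p^q_\omega(y)$ in model $\omega$. Responses are independent given $\omega$, even when a query is repeated. Throughout, $Q$ and $Q'$ are finite nonempty query sets, and $\Lambda\ge1$ satisfies
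$$p^q_\omega(y)\ge e^{-\Lambda}\qquad\text{for all }q\in Q\cup Q',\ \omega,\ y.$$
We call $Q$ *separating* if every two models give different response distributions to some query in $Q$.

A *transcript* $\tau=(q_1,y_1,\dots,q_t,y_t)$ has likelihood $P_\omega(\tau)=\prod_{j}p^{q_j}_\omega(y_j)$. Let $M_n(Q)$ be the set of depth-$n$ query trees over $Q$. The leaves of a tree $\mu$ are transcripts, and
$$\mathrm{EVOI}(\mu,\psi)=\sum_{\tau}\max_{u}\sum_\omega\psi(\omega)P_\omega(\tau)V^u_\omega-\max_u\sum_\omega\psi(\omega)V^u_\omega .$$
We say that $M_N(Q)$ is *EVOI-sufficient for* $M_n(Q')$ if, for every finite decision problem on $\Omega$ and every prior,
$$\max_{\mu\in M_N(Q)}\mathrm{EVOI}(\mu,\psi)\ \ge\ \max_{\mu'\in M_n(Q')}\mathrm{EVOI}(\mu',\psi).$$
Let $N(n)$ be the least such $N$, or $\infty$ if there is none.

An *emulator* receives queries from $Q'$ one at a time and must answer each before seeing the next. It may toss coins and ask the user queries from $Q$. It is *exact* if, for every $\omega$ and every sequence $q_1,\dots,q_n$, it answers $y_1,\dots,y_n$ with probability $\prod_t p^{q_t}_\omega(y_t)$. Since it never sees future queries, an exact emulator also gives the correct transcript distribution when the queries are chosen adaptively.

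### 3.3 The Profile of a Query Set

Let $e_i$ be the unit vector of model $i$. Let $\mathcal E$ be the set of all vectors
$$\alpha=(1+s)e_i-s\lambda \tag{1}$$
other than unit vectors, where $i\in\Omega$, $s\ge-1$, and $\lambda$ is a distribution on $\Omega\setminus\{i\}$. Negative $s$ gives the probability simplex. Positive $s$ gives the *cones*, in which one coordinate exceeds 1 and the others are nonpositive.

Write $w^\alpha=\prod_\omega w_\omega^{\alpha_\omega}$ for a positive vector $w$, and define
$$f_q(\alpha)=\sum_y p^q(y)^\alpha,\qquad I_Q(\alpha)=\max_{q\in Q}|\log f_q(\alpha)|,\qquad d(\alpha)=|1-\max_\omega\alpha_\omega|.$$
The quantity $|\log f_q(\alpha)|/d(\alpha)$ is the multivariate Rényi divergence of $q$. For separating $Q$, define the *exchange rate* and the *separation parameter* by
$$R=\sup_{\alpha\in\mathcal E}\frac{I_{Q'}(\alpha)}{I_Q(\alpha)},\qquad \gamma=\inf_{\alpha\in\mathcal E,\ \alpha\ge0}\frac{I_Q(\alpha)}{d(\alpha)} .$$

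Given $i$ and $\lambda$, the *score* of a response is its weighted evidence for $i$:
$$X_q(y)=\sum_{j\ne i}\lambda_j\log\frac{p^q_i(y)}{p^q_j(y)}\ \in[-\Lambda,\Lambda].$$
With $\mathbb E_i$ denoting expectation in model $i$ and $\alpha$ as in (1),
$$f_q(\alpha)=\mathbb E_i\,e^{sX_q}. \tag{2}$$
On the simplex $f_q\le1$, by the arithmetic–geometric mean inequality. On the cones $f_q\ge1$, by Jensen's inequality and $\mathbb E_iX_q\ge0$.

**Lemma 1.** *(The exchange rate is finite.)* *If $Q$ is separating, then $0<\gamma\le\Lambda$ and $R\le\Lambda/\gamma$. Moreover, for every $i$ and $\lambda$, some $q\in Q$ has $\mathbb E_iX_q\ge\gamma$.*

*Proof.* Taking $i$ in (1) to be a largest coordinate gives $|s|=d(\alpha)$. By (2), both profiles are then at most $\Lambda d(\alpha)$.

Let $\alpha$ be in the simplex, with two largest coordinates $\alpha_i\ge\alpha_j$. Each $-\log f_q$ is concave and nonnegative there, so $I_Q(\alpha)\ge2\alpha_jI_Q((e_i+e_j)/2)$. The last factor is positive because $Q$ is separating, and $\alpha_j\ge d(\alpha)/|\Omega|$. Hence $\gamma>0$.

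At $\alpha=(e_i+\lambda)/2$, some $q\in Q$ satisfies
$$\gamma/2\le-\log\mathbb E_ie^{-X_q/2}\le\mathbb E_iX_q/2.$$
For this $q$ and $s>0$, Jensen's inequality gives $\log\mathbb E_ie^{sX_q}\ge\gamma s$. Thus $I_Q\ge\gamma d$ on the cones too, and $R\le\Lambda/\gamma$. □

## 4 Summary of Theoretical Results

Under the assumptions of Section 3, and for separating $Q$, we show the following.

1. (*No rate below $R$ suffices.*) For all $n$, $N(n)\ge Rn$ (Section 5).
2. (*Every rate above $R$ suffices, even online.*) An exact emulator answers $n$ queries using at most $(R+\varepsilon)n+C\log|\Omega|$ queries, with $C$ polynomial in $\Lambda$, $1/\gamma$ and $1/\varepsilon$. Hence $N(n)/n\to R$ (Section 6).
3. (*Profiles determine which queries to keep.*) A subset of a separating query set has rate one exactly when it has the same profile, and the smallest such subset is unique up to equivalent queries (Section 7.2).

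Section 7 also treats interleaved querying and computes $R$ for standard query forms.

## 5 Myopic Obstructions to Sufficiency

Each $\alpha$ yields a decision problem in which repeating the myopically best query is optimal. This direction follows the usual argument for single experiments (Mu et al., 2021).

**Theorem 1.** *(Sufficiency requires a larger total profile.)* *If $M_N(Q)$ is EVOI-sufficient for $M_n(Q')$, then $N I_Q(\alpha)\ge nI_{Q'}(\alpha)$ for all $\alpha\in\mathcal E$.*

*Proof.* Let $\Phi(w)=-w^\alpha$ if $\alpha$ is in the simplex, and $\Phi(w)=w^\alpha$ otherwise. This function is homogeneous of degree one and convex on positive vectors. In the first case it is minus a geometric mean. In the second it is the perspective of the convex function $z\mapsto\exp(-s\sum_j\lambda_j\log z_j)$. Hence $\langle\nabla\Phi(z),w\rangle\le\Phi(w)$, with equality at $z=w$.

For each likelihood vector $z$ at a leaf of a tree in $M_N(Q)\cup M_n(Q')$, create a decision with value vector $|\Omega|\nabla\Phi(z)$. This is a finite decision problem. Under the uniform prior, each of these trees has expected value $\sum_\tau\Phi(P(\tau))$.

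Asking $q$ at a node multiplies that node's contribution by $f_q(\alpha)$. By backward induction, the best value in $M_N(Q)$ is $-e^{-NI_Q(\alpha)}$ in the first case and $e^{NI_Q(\alpha)}$ in the second. The same formulas hold for $M_n(Q')$, and comparing them gives the result. □

## 6 Nonmyopic Sufficiency through Exact Emulation

Throughout this section $Q$ is separating and $\varepsilon\in(0,1]$.

The emulator keeps a reserve of evidence: *conditional on everything it has answered so far*, its private record still identifies the model with high probability. This reserve lets it correct small errors in its response distribution. The difficulty is to maintain the reserve for every transcript, however unlikely. We use the cones for this when one model clearly leads (Section 6.2), and the simplex when several models compete (Section 6.3).

### 6.1 Blocks, Batches, and Responders

The emulator answers queries in *blocks* of $a$, and asks at most $b$ queries at the start of each block. Put $\rho=\Lambda/\gamma\ge1$ and
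$$\delta=\Big(\frac{\varepsilon}{32\rho^2}\Big)^2,\qquad a=\Big\lceil\frac{96\Lambda^2}{\varepsilon\delta^2}\Big\rceil,\qquad B=\lfloor(R+\varepsilon/2)a\rfloor,$$
$$B'=\Big\lceil\frac{4\Lambda\sqrt\delta\,B+1}{\gamma}\Big\rceil,\qquad b=B+B',\qquad L=(a+b)\Lambda .$$
We have $\varepsilon a/4\ge24\Lambda^2/\delta^2\ge2\rho$ and $B\le2\rho a$. Therefore $B'\le\varepsilon a/4+2\rho\le\varepsilon a/2$, and
$$B\ge\max\{Ra,\ 24\Lambda^2/\delta^2\},\qquad (b-Ra)\gamma\ge1,\qquad b\le(R+\varepsilon)a. \tag{3}$$

A *batch* draws a random list of $b$ queries from $Q$ and asks them. Its outcome $x$ consists of the list and the responses, and has probability $\ell_\omega(x)$. We omit impossible outcomes, so $|\log(\ell_\omega(x)/\ell_{\omega'}(x))|\le b\Lambda$.

Add to $Q'$ a *null query* with a single response. This does not change $I_{Q'}$. From now on $\tau$ denotes a transcript over $Q'$ of length at most $a$, called *full* if its length is $a$. A *responder* is a nonnegative function $K$ on these transcripts such that
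$$K(\emptyset)=1,\qquad\sum_yK(\tau,q,y)=K(\tau)\quad\text{for all non-full }\tau\text{ and }q\in Q'. \tag{4}$$
Responders are exactly the randomized ways of answering a block online: answer $y$ with probability $K(\tau,q,y)/K(\tau)$. Each $P_\omega$ is a responder, and $P_\omega(\tau)\ge e^{-L}$.

### 6.2 Answering a Block When One Model Leads

Fix $i$ and $\lambda$. Probabilities in this subsection refer to model $i$ unless stated otherwise. Let $X(x)$ be the total score of a batch, and $Y(\tau)$ the total score of a transcript. We want answers that have the correct law and, conditional on each full transcript, release less score than was collected on average.

Let $\mathcal G\subset\mathbb R^2$ be the convex hull of the points
$$\big(\mathrm{KL}(\nu\|p^q_i),\ \mathbb E_\nu X_q\big),$$
where $q\in Q$ and $\nu$ is any distribution on the responses to $q$. For $r\ge0$, let $G(r)$ be the largest second coordinate in $\mathcal G$ among points with first coordinate at most $r$.

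The function $G$ is concave, nondecreasing, and constant on $[\Lambda,\infty)$. By Lemma 1, $G(0)=\max_{q\in Q}\mathbb E_iX_q\ge\gamma$. Pinsker's inequality gives $G(t)\le G(0)+\Lambda\sqrt{2t}$, so by concavity
$$G(r+t)\le G(r)+\Lambda\sqrt{2t}. \tag{5}$$
For $s>0$, let $h(s)=I_Q((1+s)e_i-s\lambda)$. By (2) and the Gibbs variational formula, $h(s)=\max_{r\ge0}\{sG(r)-r\}$. Concave duality then gives
$$G(r)=\inf_{s>0}\frac{h(s)+r}{s}. \tag{6}$$

For a random variable $Z$ and $v\in(0,1]$, let $\mathrm{top}_v(Z)$ be the mean of the upper $v$-fraction of its distribution. Equivalently, it is the largest conditional mean of $Z$ on a possibly randomized event of probability $v$.

**Lemma 2.** *(One batch makes every upper tail large.)* *There is a batch such that, for all $r\ge0$ and $v=e^{-Br}$,*
$$\mathrm{top}_v(X)\ge BG(r+\delta)+1 .$$

*Proof.* Let $J=\lfloor\Lambda/\delta\rfloor$. For $l=0,\dots,J$, choose a finite mixture of pairs $(q,\nu)$ attaining $G(l\delta)$. *Design $l$* draws $B$ pairs independently from this mixture and asks their queries.

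With probability $1-\delta$ use design $0$, and otherwise use a uniformly random design. Each design is used with probability at least $\delta^2/(2\Lambda)$. Let $X_0$ be the resulting score. We claim that
$$\mathrm{top}_v(X_0)\ge B\big(G(r+\delta)-4\Lambda\sqrt\delta\big). \tag{7}$$

If $r<\delta$, then $\mathrm{top}_v(X_0)\ge\mathbb E_iX_0\ge B(G(0)-2\delta\Lambda)$, and (7) follows from (5).

If $r\ge\delta$, let $l=\min\{\lfloor r/\delta\rfloor-1,J\}$. Consider design $l$ under the tilted law in which each response is drawn from the corresponding $\nu$. Each score has mean $G(l\delta)$ and variance at most $\Lambda^2$. Each term $\log(\nu(y)/p^q_i(y))$ has mean at most $l\delta$. Its second moment is at most $\Lambda^2+1\le2\Lambda^2$, because the term is at most $\Lambda$ and $z\log^2z\le1$ on $[0,1]$.

By Chebyshev's inequality and (3), with tilted probability at least $1-12\Lambda^2/(B\delta^2)\ge1/2$, the score is at least $B(G(l\delta)-\delta/2)$ and the total log-likelihood ratio is at most $B(l\delta+\delta/2)$. Changing measure back gives
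$$\Pr\big(X_0\ge B(G(l\delta)-\delta/2)\big)\ \ge\ \frac{\delta^2}{4\Lambda}e^{-B(l\delta+\delta/2)}\ \ge\ e^{-B(l+1)\delta}\ \ge\ v .$$
The middle inequality uses $B\delta/2\ge12\Lambda^2/\delta$. Since $\min\{r+\delta,\Lambda\}\le(l+3)\delta$, inequality (5) gives $G(l\delta)\ge G(r+\delta)-\Lambda\sqrt{6\delta}$. This proves (7).

Finally, append $B'$ copies of a query with mean score $G(0)$. Their score is independent of $X_0$, so they raise every $\mathrm{top}_v$ by at least $B'\gamma\ge4\Lambda\sqrt\delta B+1$. □

**Lemma 3.** *(Answers can be correct in model $i$ and leave a surplus of evidence.)* *For the batch of Lemma 2, there are responders $K(\cdot\mid x)$ such that*
$$\sum_x\ell_i(x)K(\tau\mid x)=P_i(\tau)\quad\text{for all }\tau, \tag{8}$$
$$\sum_x\frac{\ell_i(x)K(\tau\mid x)}{P_i(\tau)}\,X(x)\ge Y(\tau)+1\quad\text{for all full }\tau. \tag{9}$$

*Proof.* We construct a random budget that covers the released score whichever queries arrive, and then couple this budget with the batch.

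For full $\tau$ let $Z_\tau(c)=\mathbf 1\{Y(\tau)>c\}$. For shorter $\tau$ let
$$Z_\tau(c)=\max_{q\in Q'}\sum_yp^q_i(y)Z_{\tau,q,y}(c).$$
Each $Z_\tau$ is the survival function of a finitely supported random variable $W_\tau$. Write $W=W_\emptyset$.

For any $q\in Q'$, draw $y\sim p^q_i$ and then draw $W_{\tau,q,y}$. The result is stochastically dominated by $W_\tau$. Fix a coupling of $W_\tau$ with the pair $(y,W_{\tau,q,y})$ in which $W_{\tau,q,y}\le W_\tau$.

Now consider the following online procedure. It holds a budget, initially distributed as $W$. On receiving $q$, it samples its answer and its new budget from the coupling, conditional on its current budget. By induction, its answers have law $P_i$, and its budget given $\tau$ has the law of $W_\tau$. The budget never increases and ends at $Y(\tau)$. Thus $Y(\tau)\le W$ always.

Next we bound the tails of $W$. Every $q\in Q'$ has $\mathbb E_ie^{sX_q}\le e^{Rh(s)}$ for $s>0$. Backward induction therefore gives
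$$Z_\tau(c)\le\exp\big(s(Y(\tau)-c)+(a-|\tau|)Rh(s)\big).$$
Since $aR\le B$, equation (6) yields $\Pr(W>BG(r))\le e^{-Br}$ for all $r\ge0$. Integrating quantiles and using concavity, for $v=e^{-Br}$ we get
$$\mathrm{top}_v(W)\le\int_0^\infty BG(r+t/B)e^{-t}\,dt\le BG(r+1/B)\le\mathrm{top}_v(X)-1. \tag{10}$$

By (10), there is a coupling of $x$ and $W$ with $\mathbb E[X\mid W]\ge W+1$. This is Strassen's theorem, whose finite case can be seen as follows. Given any function $g\ge0$, couple $X$ comonotonically with $g(W)$. An event $\{g(W)>t\}$ of probability $v$ is then an upper $v$-fraction for $X$. By (10), $X-W-1$ has nonnegative mean on it. Integrating over $t$ gives $\mathbb E[g(W)(X-W-1)]\ge0$. The minimax theorem on the polytope of couplings supplies one coupling that works for all $g$.

The responder $K(\cdot\mid x)$ draws $W$ conditionally on $x$ and runs the procedure above. This gives (8). The answers depend on $x$ only through $W$, so $\mathbb E[X\mid\tau]\ge\mathbb E[W\mid\tau]+1\ge Y(\tau)+1$, which is (9). □

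### 6.3 A Potential That Contracts for Every Transcript

Let $\kappa=1/(8L^2)$ and $\eta=\kappa/(4L^2)$. For a positive vector $w\in\mathbb R^\Omega$, define
$$S=\sum_\omega w_\omega^\eta,\qquad\Psi(w)=\min_i\ S^{1/\eta-1}\sum_{j\ne i}w_j^\eta ,$$
and set $\Psi(0)=0$. The function $\Psi$ is coordinatewise nondecreasing and homogeneous of degree one.

The *leader* of $w$ is the index $i$ of its largest coordinate, with ties broken in a fixed order. Put $\alpha_\omega=w_\omega^\eta/S$ and $d=1-\alpha_i$, so that $\Psi(w)=S^{1/\eta}d$. We call $w$ *settled on $i$* if its leader is $i$ and $d\le\kappa$. Then
$$w_\omega\le\Psi(w)/\kappa\quad\text{unless }w\text{ is settled on }\omega. \tag{11}$$
Indeed, if $d>\kappa$ then $\Psi(w)\ge\kappa w_\omega$. If $\omega$ is not the leader, then $\Psi(w)\ge w_\omega^{1-\eta}w_\omega^\eta=w_\omega$.

**Lemma 4.** *(Every block can contract the potential.)* *For every positive $w$ there are a batch and responders $K(\cdot\mid x)$ such that, for every full $\tau$,*
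$$\sum_x\Psi(w^{x,\tau})\le e^{-\eta/2}\Psi(w),\qquad\text{where }\ w^{x,\tau}_\omega=w_\omega\frac{\ell_\omega(x)K(\tau\mid x)}{P_\omega(\tau)} .$$
*If $w$ is settled on $i$, they also satisfy (8).*

*Proof.* Let $i,\alpha,d$ be as above, and let $\lambda_j=\alpha_j/d$ for $j\neq i$. For any batch and responders, fix a full $\tau$ and define
$$c_x=\frac{\ell_i(x)K(\tau\mid x)}{P_i(\tau)},\qquad \zeta_j=\log\frac{\ell_j(x)P_i(\tau)}{\ell_i(x)P_j(\tau)}\in[-L,L],$$
$$m_x=\sum_{j\ne i}\lambda_j\zeta_j=Y(\tau)-X(x),\qquad g_x=\sum_{j\ne i}\lambda_je^{\eta\zeta_j}.$$
Since $\eta L\le1$, we have $g_x-1\le\eta m_x+\eta^2L^2$. Put $s=d+\eta(1-d)\le1$. Using the old leader in the minimum that defines $\Psi$, and then $1+z\le e^z$, we obtain
$$\frac{\Psi(w^{x,\tau})}{\Psi(w)}\le c_x(1-d+dg_x)^{1/\eta-1}g_x\le c_xe^{s(g_x-1)/\eta}\le c_xe^{sm_x+s\eta L^2}. \tag{12}$$

Suppose first that $d\le\kappa$. Use Lemma 3 with this $i$ and $\lambda$. Then $\sum_xc_x=1$ and $\sum_xc_xm_x\le-1$. Since $\eta\le s\le1/(4L^2)$,
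$$\sum_xc_xe^{sm_x}\le1-s+s^2L^2\le e^{-3s/4}.$$
Also $\eta L^2\le1/4$, so (12) sums to at most $e^{-s/2}\le e^{-\eta/2}$.

Suppose instead that $d>\kappa$. Let the batch be $b$ copies of a query $q$ attaining $I_Q(\alpha)$. Regardless of $x$, answer each incoming query $q_t$ with $y$ drawn with probability $p^{q_t}(y)^\alpha/f_{q_t}(\alpha)$. By (3) and $I_Q(\alpha)\ge\gamma d$,
$$\sum_xc_xe^{dm_x}=\frac{K(\tau)}{P(\tau)^\alpha}\sum_x\ell(x)^\alpha=\frac{f_q(\alpha)^b}{\prod_{t=1}^af_{q_t}(\alpha)}\le e^{-(b-aR)I_Q(\alpha)}\le e^{-\kappa}.$$
Moreover, $sm_x+s\eta L^2\le dm_x+2\eta L^2=dm_x+\kappa/2$. So (12) sums to at most $e^{-\kappa/2}\le e^{-\eta/2}$. □

### 6.4 The Emulator

The answers of Lemma 4 are guaranteed to be correct only when $w$ is settled on the true model. We now cancel the remaining error exactly.

**Theorem 2.** *(Exact online emulation is possible at every rate above $R$.)* *Under the assumptions of Section 3, let $Q$ be separating and $\varepsilon\in(0,1]$. There is an exact emulator that, on every run and for every $n$, has asked at most*
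$$(R+\varepsilon)n+C\log|\Omega|$$
*queries from $Q$ when it gives its $n$th answer. The constant $C$ is bounded by a fixed polynomial in $\Lambda$, $1/\gamma$ and $1/\varepsilon$.*

*Proof.* Put $\theta=\eta e^{-L}/4$ and $\xi=\theta e^{-L}/2$.

Between blocks, the emulator keeps a private *record* $\sigma$ with finitely many possible values. Fix the queries received and answers given so far, and let $w_\omega(\sigma)$ be the conditional probability of $\sigma$ in model $\omega$. The emulator can compute the whole vector $w(\sigma)$ without knowing the true model. The updates below make this vector either positive or zero, and we discard records with zero vectors.

We maintain two invariants for every history: the answers so far have had exactly the correct law, and
$$\sum_\sigma\Psi(w(\sigma))\le\kappa\xi. \tag{13}$$

*Start-up.* Initially there is one record, with $w=(1,\dots,1)$ and $\Psi(w)\le|\Omega|^{1/\eta}$. Repeatedly ask the batch that Lemma 4 prescribes for the current vector, and append its outcome to the record. The resulting update is that of Lemma 4 for a transcript of null queries, where $K=P_\omega=1$. Hence (13) holds after
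$$t_0=\Big\lceil\frac2\eta\Big(\frac{\log|\Omega|}{\eta}+\log\frac1{\kappa\xi}\Big)\Big\rceil=O(L^8\log|\Omega|)$$
batches.

*The error of an uncorrected block.* Suppose the invariants hold. Let $\ell^\sigma$ and $K^\sigma$ be given by Lemma 4 for $w(\sigma)$. Define
$$T_\omega(\tau)=\sum_\sigma w_\omega(\sigma)\sum_x\ell^\sigma_\omega(x)K^\sigma(\tau\mid x),\qquad M_{\omega j}=\sum_{\sigma:\ w(\sigma)\text{ has leader }j}w_\omega(\sigma).$$
Each $T_\omega$ is a responder, and $M$ is a stochastic matrix. By (11) and (13), records not settled on $\omega$ have total $w_\omega$-probability at most $\xi$. Together with (8), this gives
$$|T_\omega(\tau)-P_\omega(\tau)|\le\xi,\qquad M_{\omega\omega}\ge1-\xi .$$
In particular $\|M-\mathrm{Id}\|_\infty\le2\xi\le1/2$, so $\|M^{-1}\|_\infty\le2$.

*The correction.* Treating $P(\tau)$ and $T(\tau)$ as vectors indexed by $\Omega$, set
$$K^*(\tau)=\theta^{-1}M^{-1}\big(P(\tau)-(1-\theta)T(\tau)\big).$$
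Each coordinate $K_j^*$ satisfies (4), by linearity and because $M^{-1}$ fixes the all-ones vector. Furthermore,
$$M(K^*-P)=(P-MP)+\frac{1-\theta}{\theta}(P-T),$$
and the entries on the right have absolute value at most $\xi/\theta$. Thus
$$|K^*_j(\tau)-P_j(\tau)|\le2\xi/\theta=e^{-L}\le P_j(\tau).$$
So $K^*_j$ is nonnegative, and is a responder.

*The block.* With probability $1-\theta$, the emulator asks the batch for $w(\sigma)$, answers with $K^\sigma(\cdot\mid x)$, and takes $(\sigma,x)$ as its new record. With probability $\theta$, it answers with $K_j^*$, where $j$ is the leader of $w(\sigma)$, and takes $(\sigma,*)$ as its new record. In model $\omega$ its answers have law
$$(1-\theta)T_\omega+\theta\sum_jM_{\omega j}K^*_j=P_\omega ,$$
so the first invariant is preserved.

After a full transcript $\tau$, Bayes' rule gives the new vectors. Record $(\sigma,x)$ has vector $(1-\theta)w(\sigma)^{x,\tau}$. Record $(\sigma,*)$ has coordinates
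$$\theta w_\omega(\sigma)K^*_j(\tau)/P_\omega(\tau)\le\theta e^Lw_\omega(\sigma).$$
By Lemma 4, monotonicity and homogeneity, the sum in (13) is multiplied by at most $e^{-\eta/2}+\eta/4\le1$. The second invariant is preserved.

*The count.* By its $n$th answer the emulator has asked at most $b(t_0+\lceil n/a\rceil)$ queries. By (3), this is at most $(R+\varepsilon)n+O(L^9\log|\Omega|)$. Finally, $L\le3\rho a\Lambda$ is polynomially bounded in $\Lambda$, $1/\gamma$ and $1/\varepsilon$. □

Combining Theorems 1 and 2 gives the characterization.

**Theorem 3.** *(Profiles determine the depth needed for EVOI-sufficiency.)* *Under the assumptions of Theorem 2, for all $n$,*
$$Rn\ \le\ N(n)\ \le\ (R+\varepsilon)n+C\log|\Omega| .$$
*Consequently,*
$$\lim_{n\to\infty}\frac{N(n)}n=\sup_{\alpha\in\mathcal E}\frac{\max_{q'\in Q'}|\log f_{q'}(\alpha)|}{\max_{q\in Q}|\log f_q(\alpha)|}.$$

*Proof.* The lower bound is Theorem 1. For the upper bound, fix a decision problem and a prior. Run an optimal tree in $M_n(Q')$ against the emulator, and make the decision prescribed at the leaf reached. By exactness, the expected value is unchanged. This randomized strategy is a mixture of deterministic trees over $Q$ within the stated depth, each with a decision rule. One of them does at least as well as the mixture. □

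## 7 Consequences for Query Set Design

### 7.1 Interleaved Querying and Acting

Consider a sequential environment whose transitions, observations and rewards may depend on $\omega$. Assume that queries do not affect the environment, and that response noise is independent of it given $\omega$.

**Corollary 1.** *(Interleaving does not change the exchange rate.)* *Under the assumptions of Theorem 2, every policy that interleaves actions with queries from $Q'$ can be replaced by a policy using $Q$ that induces the same joint law of model, actions, observations and rewards. Whenever the original policy has asked $n$ queries, its replacement has asked at most $(R+\varepsilon)n+C\log|\Omega|$. No coefficient of $n$ below $R$ works for all environments and policies.*

*Proof.* Send the policy's queries to the emulator. Given $\omega$, the probability of a history is a product of factors from the policy, factors from the environment, and the probability of the answers to the submitted queries. Exactness leaves the last factor unchanged. The lower bound follows from Theorem 1, since querying before acting is a special case. □

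### 7.2 The Smallest Sufficient Subset

Call $Q\subseteq Q'$ *asymptotically EVOI-sufficient* if $N(n)/n\to1$. Call two queries *equivalent* if they have the same function $f_q$. An equivalence class in $Q'$ is *essential* if, for some $\alpha\in\mathcal E$, it is the only class attaining $I_{Q'}(\alpha)$.

**Corollary 2.** *(Exactly the essential queries must be kept.)* *Under the assumptions of Section 3, let $Q'$ be separating and $Q\subseteq Q'$. The following are equivalent:*

1. *$Q$ is asymptotically EVOI-sufficient.*
2. *$I_Q=I_{Q'}$ on $\mathcal E$.*
3. *$Q$ contains a query from every essential class.*

*Proof.* Since $I_Q\le I_{Q'}$, Theorem 1 shows that the first statement implies the second. The second makes $Q$ separating and $R=1$, so it implies the first by Theorem 3. It also implies the third, by definition.

The functions $f_q$ are real-analytic on the hyperplane $\sum_\omega\alpha_\omega=1$, so ties between different classes occur on a nowhere dense set. The third statement therefore gives $I_Q=I_{Q'}$ on a dense subset of $\mathcal E$, and by continuity on all of $\mathcal E$. □

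### 7.3 Decision Queries and Bound Queries

We now consider yes/no queries "Is $\omega\in A$?" whose answers are flipped independently with probability $p\in(0,1/2)$. Such a query has $f_q(\alpha)=F(\alpha(A))$, where $\alpha(A)=\sum_{\omega\in A}\alpha_\omega$ and
$$F(t)=p^t(1-p)^{1-t}+p^{1-t}(1-p)^t .$$
On $[0,1]$, the function $\varphi=-\log F$ is concave, symmetric about $1/2$, and zero at the endpoints.

On $[0,\infty)$, the function $\chi(s)=\log F(-s)$ is convex with $\chi(0)=0$. Its slope increases from $(1-2p)\log\frac{1-p}p$ toward $\log\frac{1-p}p$. Hence, for $r\ge1$,
$$R_p(r):=\sup_{s>0}\frac{\chi(s)}{\chi(s/r)}\in\Big[r,\ \frac r{1-2p}\Big].$$
Taking $s=\sqrt r$ shows that $R_p(r)\sim r/(1-2p)$ as $r\to\infty$.

**Theorem 4.** *(Exchange rates of standard query forms.)* *Suppose that all answers are flipped independently with probability $p\in(0,1/2)$.*

*(a) Let $\Omega$ be the rankings of $m\ge3$ items, and let $Q$ be the pairwise decision queries ("Which of these two items is better?"). Let $Q'$ be either the binary decision-set queries ("Which of these two sets contains the better top item?") or all yes/no queries. Then $R=R_p(m-1)$.*

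*(b) Let $\Omega=\{1,\dots,g\}^k$ with $g\ge3$. Let $Q$ be the bound queries ("Does this coordinate exceed this threshold?"), and let $Q'$ be all yes/no queries. Then $R=R_p(2k)$, whatever the resolution $g$.*

*Proof.* Let $r=m-1$ in (a) and $r=2k$ in (b). For a distribution $\alpha$, the *split* of a set $A$ is $\min\{\alpha(A),1-\alpha(A)\}$. Let $t^*$ be the largest split of any set, and note that $t^*\le1-\alpha_i$ for every $i$. We verify two properties:

- (i) For every distribution $\alpha$, some query in $Q$ has split at least $t^*/r$.
- (ii) There are a model $i$ and $r$ other models such that each query in $Q$ separates at most one of them from $i$, while some query in $Q'$ separates all of them from $i$.

In (a), property (i) is immediate if some pair has split at least $1/3$. Otherwise every pair has a majority order of probability above $2/3$. These orders contain no 3-cycle, so they form a ranking $i$. Every other ranking reverses one of its $m-1$ adjacent pairs, and a union bound gives (i). For (ii), fix a ranking and take the $m-1$ rankings obtained by moving one of its other items to the top. A given pair is reversed only when its lower item is moved. The decision-set query that compares the original top item with all the others detects every move.

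In (b), let $i$ be a coordinatewise median of $\alpha$. The $2k$ events that a coordinate lies above, or below, that of $i$ each have probability at most $1/2$. They cover $\Omega\setminus\{i\}$, which gives (i). For (ii), take an interior point and its $2k$ neighbors.

On the simplex, (i) and concavity give $I_{Q'}/I_Q\le\varphi(t^*)/\varphi(t^*/r)\le r$.

On a cone, let $\alpha=(1+s)e_i-s\lambda$ and describe each query by its side $A$ not containing $i$. Then $\log f_q(\alpha)=\chi(s\lambda(A))$. Property (i) applied to $(e_i+\lambda)/2$ gives a query in $Q$ with $\lambda(A)\ge1/r$. So the ratio of profiles is at most $\chi(s)/\chi(s/r)$. Equality holds when $\lambda$ is uniform on the $r$ models in (ii). □

For large $r$, the simplex alone would underestimate these rates, so the cones cannot be dropped from Theorem 3.

Adaptivity cannot be dropped either. Take $k=1$ in (b), and let $Q'$ contain only the query "Is $\omega$ even?" Then $R\le R_p(2)\le2/(1-2p)$. Suppose that one fixed list of bound queries matches $n$ copies of this query in all decision problems. The argument of Theorem 1 at $\alpha=(e_j+e_{j+1})/2$ shows that the list must contain each threshold at least $n$ times. Its length is therefore at least $(g-1)n$.

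### 7.4 The Start-up Cost

**Proposition 1.** *(The logarithmic term is necessary.)* *There are instances with arbitrarily large $|\Omega|$ in which $\Lambda$, $1/\gamma$ and $R$ are bounded by absolute constants, but $N(1)\ge\frac12\log_2|\Omega|-1$.*

*Proof.* Let $\Omega=\{0,1\}^{2k}$ and $p=1/4$. Let $Q$ consist of all parity queries. Let $Q'$ ask for the sign $z(\omega)=(-1)^{\omega_1\omega_2+\dots+\omega_{2k-1}\omega_{2k}}$.

A random parity separates any two distinct models with probability $1/2$. For a distribution $\alpha$, the average of $\alpha(A)(1-\alpha(A))$ over parities is thus $(1-\sum_\omega\alpha_\omega^2)/4\ge d(\alpha)/4$. Some parity has split at least $d(\alpha)/4$, so $\gamma\ge\varphi(1/2)/2$. We may take $\Lambda=\log4$, and Lemma 1 bounds $R$.

Take the uniform prior and decisions $u=\pm1$ with values $uz(\omega)$. One query from $Q'$ gives expected value at least $1/2$. Every Fourier coefficient of $z$ has magnitude $2^{-k}$. Each leaf likelihood of a tree over $Q$ is a product of functions with Fourier $\ell_1$-norm at most 1, so it also has norm at most 1. A depth-$N$ tree therefore has value at most $2^{N-k}$, which forces $N\ge k-1$. □

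## 8 Discussion

We asked how many queries from one set are needed to replace queries from another in every decision problem. For finite model spaces and finite sets of conditionally independent noisy queries, with the replacing set separating, the asymptotic answer is the worst ratio of their profiles. The lower bound allows the agent to tailor its tree to the prior, the decision problem and the horizon. The emulator knows none of these, yet approaches the same rate.

The result has several limits. The rate is a worst case over decision problems, so a particular problem may need fewer queries. In Theorem 4(a), for example, the lower bound ranges over all decision problems defined on rankings, not only the choice of a best item. Our polynomial bound on $C$ has high degree, and the emulator may need a great deal of computation. Zero response probabilities, persistent user errors and continuous model spaces fall outside our assumptions. An efficient emulator, and a characterization for those settings, remain to be found.

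## References

David Blackwell. Comparison of experiments. In *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, pages 93–102, 1951.

Herman Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 30(3):755–770, 1959.

Robert Cohn, Satinder Singh, and Edmund Durfee. Characterizing EVOI-sufficient k-response query sets in decision problems. In *Proceedings of AISTATS*, pages 131–139, 2014.

Muhammad Usman Farooq, Tobias Fritz, Erkka Haapasalo, and Marco Tomamichel. Matrix majorization in large samples. *IEEE Transactions on Information Theory*, 70(5), 2024. arXiv:2301.07353.

Erkka Haapasalo. Multivariate majorization of continuous statistical experiments. arXiv:2606.31296, 2026.

Masahito Hayashi. Discrimination of two channels by adaptive methods and its application to quantum system. *IEEE Transactions on Information Theory*, 55(8), 2009.

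Zihao Li and Tianhao Liu. Ranking experiments under sequential sampling. arXiv:2608.19897, 2026.

Nick Littlestone and Manfred Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2):212–261, 1994.

Xiaosheng Mu, Luciano Pomatto, Philipp Strack, and Omer Tamuz. From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica*, 89(1):475–506, 2021.

Sirin Nitinawarat, George Atia, and Venugopal Veeravalli. Controlled sensing for multihypothesis testing. *IEEE Transactions on Automatic Control*, 58(10), 2013.

Volker Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36(2):423–439, 1965.

Frits Verhagen, Marco Tomamichel, and Erkka Haapasalo. Matrix majorization in large samples with varying support restrictions. arXiv:2407.16581, 2024.

Paolo Viappiani and Craig Boutilier. Optimal Bayesian recommendation sets and myopically optimal choice query sets. In *Proceedings of NIPS*, pages 2352–2360, 2010.

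Bernhard von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior*, 14(2):220–246, 1996.
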